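\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}

\title[Two-sided bounds for frozen CMS models]{Two-sided error bounds for frozen Calogero-Moser-Sutherland models of types A and B, uniformly in the number of particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare two solutions of the frozen Calogero-Moser-Sutherland equations of type A or B with $N$ particles which start in $[-D,D]$. Their difference at time $t$ lies, in the majorization order, between the values of an explicit solution of the linearized equation at the times $t+\theta$ and $t-\theta$, where $\theta=CD^2/N$ and the upper bound requires $t>\theta$. For type A the constant $C$ is absolute. For type B it depends on the parameter of the equation, and the particles are taken together with their mirror images. We deduce the exact order of decay of the difference, and contraction estimates which are uniform in $N$. For type A the order is $t^{-m/2}$ if the initial power sums agree up to degree $m$ and differ in degree $m+1$. This corrects and sharpens convergence theorems of Voit. We also determine the optimal exponential rate in the compact Jacobi case.
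\end{abstract}

\maketitle

\section{Introduction}

Dyson Brownian motions and their Laguerre and Jacobi analogues are diffusions of $N$ ordered particles with logarithmic repulsion. If the inverse temperature tends to infinity and time is rescaled, the noise disappears, and one is left with the ODEs
\begin{align}
x_i'&=\sum_{j:j\ne i}\frac1{x_i-x_j},\label{A}\\
x_i'&=\sum_{j:j\ne i}\Bigl(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Bigr)+\frac{\nu}{x_i},\label{B}\\
x_i'&=(p-q)-(p+q)x_i+2\sum_{j:j\ne i}\frac{1-x_ix_j}{x_i-x_j}\label{J}
\end{align}
with $\nu>0$ and $p,q>N-1$. The state spaces $C_N^A$, $C_N^B$, $A_N$ consist of the vectors with entries $x_1\le\ldots\le x_N$ in $\R$, $[0,\infty[$, $[-1,1]$ respectively. For every starting point there is a unique continuous function which, for $t>0$, lies in the interior and satisfies the ODE \cite{VW,AVW}. These functions are called solutions. The solution of (\ref{A}) with start in $0$ is $h(t)=\sqrt{2t}\,\mathbf z$, where $\mathbf z=(z_1,\ldots,z_N)$ consists of the zeros of the Hermite polynomial $H_N$. Laguerre zeros play the same role for (\ref{B}), and Jacobi zeros form the equilibrium of (\ref{J}).

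After division by $\sqrt t$, all solutions of (\ref{A}) and (\ref{B}) approach these special configurations; see Voit and Woerner \cite{VW} and, for (\ref{B}), also Cuenca and McSwiggen \cite[Theorem 4.1]{CM}. Voit \cite{V} studied the distance between two solutions without this division. He proved that it is nonincreasing, and in Theorems 2.11 and 3.9 of \cite{V} he stated bounds of order $\sqrt t\,e^{-c\sqrt t}$ for solutions with equal norms and, for (\ref{A}), equal centers of mass. (We always refer to the first arXiv version of \cite{V}.) These bounds rest on an incorrect time change and do not hold; see Remark \ref{rem}. For fixed $N$ and fixed initial data, the true behavior as $t\to\infty$ can be found by perturbing the simple zeros of $H_N$, as in the finite free Berry-Esseen theorem of Arizmendi and Perales \cite{AP2}. That argument gives no control which is uniform in $N$, in the time, or in the pair of solutions.

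We give a two-sided estimate which is uniform in all three respects. Let $x,\tilde x$ be solutions of (\ref{A}) whose starting configurations have diameter at most $D$. Let $\delta_1,\ldots,\delta_N$ be the differences of the finite free cumulants of these configurations, normalized as in (\ref{cum}), and put
$$w_i(t):=\sum_{k=1}^N\delta_k\,(2t)^{(1-k)/2}\,\frac{H_N^{(k)}(z_i)}{H_N'(z_i)}.$$
The function $w$ solves the linearization of (\ref{A}) along $h$. Theorem \ref{main} states that, with an absolute constant $C$,
\begin{equation}\label{intro}
w(t+\theta)\prec x(t)-\tilde x(t)\prec w(t-\theta),\qquad\theta=CD^2/N,
\end{equation}
where $\prec$ denotes majorization. The first relation holds for $t\ge0$ and the second one for $t>\theta$. Thus the linear equation describes the nonlinear one up to a bounded time shift, in every permutation invariant norm. The order of $\theta$ cannot be improved in the first relation. If the first $m$ power sums of $x(0)$ and $\tilde x(0)$ agree, we deduce
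$$\|x(t)-\tilde x(t)\|\le\Bigl(\frac{34D}{\sqrt{Nt}}\Bigr)^m\|x(0)-\tilde x(0)\|\qquad(t>0),$$
and the power of $t$ is exact unless the next power sums agree as well. The setting of \cite[Theorem 2.11]{V} is the case $m=2$.

The proof uses the flows which translate the finite free cumulants of \cite{AP1}. These flows do not preserve real zeros in general. We show that they do, with doubly stochastic Jacobi matrices, when they are combined with a sufficient amount of the flow (\ref{A}). The amount is controlled by a bound for the matrix of differentiation at the particles, in the spirit of the Li-Yau inequality \cite{LY}.

Several ingredients are known. The differentiation matrix goes back to Calogero \cite{C}, and our estimate of its norm resembles the proof of Hilbert's inequality in \cite{MV}. Doubly stochastic Jacobi matrices, and the transport of the vector field (\ref{A}) by them, are used for finite free convolutions by Garza-Vargas, Srivastava and Stier \cite{GSS}; see also \cite{W}. The spectrum and the eigenvectors of the linearization are known from \cite{ABCOP,AV,AHV}. The comparison of two coupled Dyson Brownian motions with a linear evolution is due to \cite{BEYY}. In free probability, small perturbations of the cumulants of the semicircle law were studied in \cite{BV}.

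Section 2 contains the proof of (\ref{intro}). In Section 3 we treat (\ref{B}), with constants depending on $\nu$. In Section 4 a short separate argument gives the optimal rate $p+q$ for (\ref{J}).

We write $\|.\|$ for the euclidean norm and its operator norm, $\one:=(1,\ldots,1)^T$, $x_{ij}:=x_i-x_j$, $p_k(x):=\sum_ix_i^k$, and $N^{\underline k}:=N(N-1)\cdots(N-k+1)$. Products and inequalities of vectors are taken componentwise. The relation $v\prec w$ means that $v=Jw$ for a doubly stochastic matrix $J$. Equivalently, the sums $\Sigma_k$ of the $k$ largest entries satisfy $\Sigma_k(v)\le\Sigma_k(w)$, with equality for $k=N$. This relation is closed and transitive, the set $\{v:v\prec w\}$ is convex, and all permutation invariant norms are monotone for it; see \cite{MOA}. A matrix with nonnegative off-diagonal entries and vanishing row and column sums is called a \emph{generator}. If $A(t)$ is a continuous family of generators, then the forward evolution of $v'=A(t)v$ is doubly stochastic.

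\section{The Hermite case}

Let $N\ge2$, and let $W_N^A$ be the interior of $C_N^A$. Put $P_x(z):=\prod_i(z-x_i)$ and $\partial:=d/dz$. By \cite[Theorem 2.12]{V} (see also \cite{CSV}), every solution of (\ref{A}) satisfies
\begin{equation}\label{heat}
P_{x(t)}=e^{-t\partial^2/2}P_{x(0)}.
\end{equation}
For $x\in\mathbb C^N$ we define $c(x)=(c_1(x),\ldots,c_N(x))$ by
\begin{equation}\label{cum}
P_x=\exp\Bigl(-\sum_{k=1}^Nc_k(x)\partial^k\Bigr)z^N.
\end{equation}
Up to normalization these are the cumulants of \cite{AP1}. In terms of the elementary symmetric polynomials $e_k$, the number $c_k(x)$ is the coefficient of $\zeta^k$ in $-\log G(x,\zeta)$, where
$$G(x,\zeta):=\sum_{k=0}^Ne_k(x)(-\zeta)^k/N^{\underline k}.$$
Hence $c_k$ is a homogeneous polynomial of degree $k$, and by Newton's identities,
\begin{equation}\label{newton}
c_k=\frac{p_k}{kN^{\underline k}}+\text{a polynomial in }p_1,\ldots,p_{k-1}.
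\end{equation}
A translation of all particles changes only $c_1$. By (\ref{heat}), the flow (\ref{A}) adds $t/2$ to $c_2$ and fixes the other cumulants.

The $c_k$ are coordinates on $W_N^A$. Differentiation of $P_x(x_i)=0$ shows that the coordinate vector fields $V_k=\partial x/\partial c_k$ have the components
$$V_{k,i}(x)=P_x^{(k)}(x_i)/P_x'(x_i).$$
In particular, these fields commute. We have $V_1=\one$, and (\ref{A}) reads $x'=V_2(x)/2$. We put $V_k:=0$ for $k=0$ and $k>N$. For $a\in\R^N$ and $t>0$ let
$$V[a]:=\sum_{k=1}^Na_kV_k,\qquad w_a(t):=V[a](h(t)).$$
Thus $w_\delta$ is the function $w$ from the introduction.

We begin with a bound for the cumulants.

\begin{lemma}\label{cumbound}
If $x\in\mathbb C^N$ and $\|x\|_\infty\le R$, then
$$|\partial c_k/\partial x_i|\le(8/N)^kR^{k-1},\qquad|c_k(x)|\le\frac Nk(8R/N)^k.$$
\end{lemma}

\begin{proof}
By homogeneity let $R=1$. The polynomial $E(y):=\sum_{k\le N}y^k/k!$ has no zeros with $|y|\le N/4$, because there
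$$|e^{-y}E(y)-1|=\Bigl|\int_0^ye^{-v}\frac{v^N}{N!}\,dv\Bigr|\le\frac{e^{|y|}|y|^{N+1}}{(N+1)!}\le\Bigl(\frac{e^{5/4}}4\Bigr)^{N+1}<1.$$
The function $G(\cdot,\zeta)$ is symmetric and affine in each variable, and $G(y\one,\zeta)=E(-y\zeta)$. By the Grace-Walsh-Szeg\H o theorem \cite[Section 3.4]{RS}, each value of such a function on a product of equal discs is attained on the diagonal. Hence $G\ne0$ for $\|x\|_\infty\le2$ and $|\zeta|\le N/8$. As $G$ is affine in $x_i$, we get $|\partial_{x_i}G/G|\le1$ for $\|x\|_\infty\le1$ and $|\zeta|\le N/8$. Cauchy's estimate in $\zeta$ gives the first bound, and Euler's identity then gives the second one.
\end{proof}

For $R>0$ we introduce the convex set
$$\K(R):=\{a\in\R^N:\ |a_k|\le N(R/N)^k\text{ for }k=2,\ldots,N\}.$$
If $x,\tilde x\in C_N^A$ have diameter at most $D$, we can translate them into $[-D/2,D/2]^N$ and obtain
\begin{equation}\label{box}
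c(x),\ c(\tilde x),\ c(x)-c(\tilde x)\in\K(4D).
\end{equation}

We next express the fields $V_k$ through the matrix $Z=Z(x)$ with
$$Z_{ij}:=1/x_{ij}\quad(i\ne j),\qquad Z_{ii}:=\sum_{j:j\ne i}1/x_{ij}.$$

\begin{lemma}\label{matrix}
The following statements hold on $W_N^A$.
\begin{enumerate}
\item[\rm(1)] $V_k=Z^{k-1}\one$ and $V_{k,i}=k(Z^{k-1})_{ii}$ for $k\ge1$.
\item[\rm(2)] For $k\ge2$, the Jacobi matrix $dV_k$ has vanishing row and column sums, and
$$\frac{\partial V_{k,i}}{\partial x_j}=k(k-1)\frac{(Z^{k-2})_{ii}-(Z^{k-2})_{ij}}{x_{ij}^2}\qquad(i\ne j).$$
\item[\rm(3)] The vector $u:=V_2^2-V_3$ satisfies
$$u_i=\sum_{j:j\ne i}\frac{V_{2,i}-V_{2,j}}{x_{ij}}\qquad\text{and}\qquad\|Z\|^2\le\max_iu_i.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Write $P:=P_x$ and $P_j(z):=P(z)/(z-x_j)$. A polynomial $Q$ of degree less than $N$ has the coordinates $Q(x_i)/P'(x_i)$ in the basis $P_1,\ldots,P_N$. In this basis $\partial$ has the matrix $Z$, and $P'$ has the coordinate vector $\one$. Together with $P^{(k)}(x_i)=kP_i^{(k-1)}(x_i)$ this gives (1).

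For $j\ne i$ we have
\begin{equation}\label{diff}
\frac{\partial}{\partial x_j}\frac{P(z)}{P'(x_i)}=\frac{(z-x_i)P_j(z)}{x_{ij}P'(x_i)}=\frac{(z-x_i)^2(P_i(z)-P_j(z))}{x_{ij}^2P'(x_i)}.
\end{equation}
Applying $\partial^k$ at $z=x_i$ gives the formula in (2). The row sums vanish by translation invariance. The column sums vanish because $\sum_iV_{k,i}$ is the coefficient of $z^{N-1}$ in $P^{(k)}$, which is $0$.

For (3), note that $Z+Z^T=\operatorname{diag}(V_2)$ and $(Z^Tv)_i=\sum_{j\ne i}(v_i-v_j)/x_{ij}$. Hence $u=Z^TV_2=Z^TZ\one$, which proves the formula for $u_i$. For $j\ne l$, partial fractions give
$$(Z^TZ)_{jl}=\frac1{x_{jl}}\Bigl(\sum_{i\ne j,l}\Bigl(\frac1{x_{ij}}-\frac1{x_{il}}\Bigr)+Z_{jj}-Z_{ll}\Bigr)=\frac2{x_{jl}^2}>0.$$
Since $Z^TZ$ is symmetric with row sums $u_j$,
\begin{equation}\label{form}
\|Zv\|^2=\sum_ju_jv_j^2-\sum_{j<l}(Z^TZ)_{jl}(v_j-v_l)^2,
\end{equation}
and the norm bound follows.
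\end{proof}

In particular, the linearization of (\ref{A}) is $v'=-Lv$ with the generator $-L=dV_2/2$, that is,
$$(Lv)_i=\sum_{j:j\ne i}(v_i-v_j)/x_{ij}^2.$$
As the fields commute, each $V_k(x(t))$ solves this linear equation. This leads to an a priori bound which does not involve the starting point.

\begin{lemma}\label{liyau}
Every solution of (\ref{A}) satisfies $\max_iu_i(x(t))\le(N-1)/t$ for $t>0$. Consequently $\|Z(x(t))\|\le\sqrt{N/t}$ and
$$\|x(t)-x(0)\|_\infty\le2\sqrt{Nt},\qquad\|V_k(x(t))\|_\infty\le k(N/t)^{(k-1)/2}.$$
\end{lemma}

\begin{proof}
We have $u'=-2V_2\,LV_2+LV_3$. By Lemma \ref{matrix}(3) and the Cauchy-Schwarz inequality,
$$u_i'=-(Lu)_i-\sum_{j:j\ne i}\frac{(V_{2,i}-V_{2,j})^2}{x_{ij}^2}\le-(Lu)_i-\frac{u_i^2}{N-1}.$$
The function $U:=\max_iu_i\ge\|Z\|^2$ is positive and locally Lipschitz for $t>0$, and $(Lu)_i\ge0$ whenever $u_i=U$. Therefore $(1/U)'\ge1/(N-1)$ almost everywhere, which gives $U\le(N-1)/t$. The other bounds follow from Lemma \ref{matrix} and $x_i'=Z_{ii}$.
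\end{proof}

We now collect the properties of the linear equation along $h$. Parts (1) and (2) are essentially known; see \cite{AV,AHV}.

\begin{lemma}\label{linear}
\begin{enumerate}
\item[\rm(1)] At $h=h(t)$ we have $tV_{k+1}=hV_k-(N-k+1)V_{k-1}$ for $1\le k\le N$.
\item[\rm(2)] $\|w_a(t)\|^2=\sum_{k=1}^NN^{\underline k}\,a_k^2\,t^{1-k}$.
\item[\rm(3)] If $0<s\le t$, then $w_a(t)\prec w_a(s)$. If also $a_1=0$, then $w_a(t)\prec(s/t)^{1/16}w_a(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomial $Q:=\partial^{k-1}P_{h(t)}$ is homogeneous of degree $N-k+1$ in $(z,\sqrt t)$. By (\ref{heat}) this means $zQ'-tQ''=(N-k+1)Q$, which gives (1).

We have $L(h(t))=L_1/t$ with $L_1:=L(h(1))$, and $V_k(h(t))=t^{(1-k)/2}V_k(h(1))$. Hence $V_k(h(t))$ is an eigenvector of the symmetric matrix $L_1$ with eigenvalue $(k-1)/2$, and these vectors are orthogonal. Inserting (1) into both sides of $\langle hV_k,V_{k+1}\rangle=\langle V_k,hV_{k+1}\rangle$ gives $t\|V_{k+1}\|^2=(N-k)\|V_k\|^2$. This proves (2).

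Finally, $w_a(t)=e^{-\log(t/s)L_1}w_a(s)\prec w_a(s)$. As $|h_{ij}(1)|\le4\sqrt N$ by Lemma \ref{liyau}, the matrix $-L_1+\frac1{16}(I-\one\one^T/N)$ is still a generator. It acts as $-L_1+\frac1{16}I$ on the vectors with sum $0$, and $w_a(s)$ is such a vector if $a_1=0$. This proves (3).
\end{proof}

The next result is the central step. It allows us to translate the cumulants in any direction.

\begin{proposition}\label{flow}
Let $a\in\K(R)$ and $\theta:=36R^2/N$. For each $x\in C_N^A$ there is $F_a(x)\in C_N^A$ with
$$P_{F_a(x)}=\exp\Bigl(-\sum_ka_k\partial^k-\frac\theta2\partial^2\Bigr)P_x.$$
The map $F_a$ sends $W_N^A$ smoothly into itself, and there $dF_a(x)$ is doubly stochastic and maps $V_k(x)$ to $V_k(F_a(x))$. Moreover, $F_a(x)-F_a(\tilde x)\prec x-\tilde x$ for all $x,\tilde x\in C_N^A$.
\end{proposition}

\begin{proof}
Write $\theta=T+\sigma$ with $T:=4R^2/N$ and $\sigma:=32R^2/N$. Let $x\in W_N^A$. We first follow (\ref{A}) for the time $T$. This step has a doubly stochastic Jacobi matrix and leads to a point $y(0)$ with $\max_iu_i\le(N-1)/T$. From there we follow the field
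$$Y:=V[a]+\sigma V_2/2.$$
At a point with $\max_iu_i\le N/T$ we have $\|Z\|\le N/(2R)$. Hence, by Lemma \ref{matrix}(2), for $i\ne j$,
$$y_{ij}^2\frac{\partial Y_i}{\partial y_j}\ge\sigma-2\sum_{k\ge2}k(k-1)|a_k|\,\|Z\|^{k-2}\ge\sigma-\frac{2R^2}N\sum_{k\ge2}k(k-1)2^{2-k}=0.$$
Thus $dY$ is a generator at such points.

Suppose that $\max_iu_i\le N/T$ along the trajectory $y$ on $[0,s]$. Then the Jacobi matrix $J$ of the flow of $Y$ from $y(0)$ to $y(s)$ is doubly stochastic. It transports the fields $V_k$, as they commute with $Y$. By Jensen's inequality,
$$u(y(s))=\bigl(JV_2(y(0))\bigr)^2-JV_3(y(0))\le Ju(y(0))\le\frac{N-1}T\one.$$
By continuity, this bound therefore holds as long as the trajectory exists. Since $1/|y_{ij}|\le\|Z\|$ and $\|V_k\|_\infty\le k\|Z\|^{k-1}$, the gaps stay bounded below and the velocity stays bounded. So $y$ exists in $W_N^A$ up to $s=1$, and $F_a(x):=y(1)$ has the required cumulants and Jacobi matrix.

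Integration of $dF_a$ along a segment in the convex set $W_N^A$ gives the last claim there. As ordered real zeros depend continuously on the coefficients, the map $F_a$ and this claim extend to $C_N^A$.
\end{proof}

In particular, for $a\in\K(R)$ and $t>\theta=36R^2/N$, the polynomial
$$\exp\Bigl(-\sum_ka_k\partial^k-\frac t2\partial^2\Bigr)z^N$$
has simple real zeros. We denote their ordered vector by $X_a(t)$, so that $X_a(t)=F_a(h(t-\theta))$.

\begin{corollary}\label{compare}
\begin{enumerate}
\item[\rm(1)] If $a,b\in\K(R)$ and $t>36R^2/N$, then
$$X_a(t)-X_b(t)\prec w_{a-b}(t-36R^2/N).$$
\item[\rm(2)] If $x,\tilde x\in C_N^A$ have diameter at most $D$, where $D>0$, then
$$w_{c(x)-c(\tilde x)}(576D^2/N)\prec x-\tilde x.$$
\end{enumerate}
\end{corollary}

\begin{proof}
For (1) we join the cumulants by the segment $a(s):=b+s(a-b)\in\K(R)$. By Proposition \ref{flow},
$$\frac d{ds}X_{a(s)}(t)=V[a-b](X_{a(s)}(t))=dF_{a(s)}(h(t-\theta))\,w_{a-b}(t-\theta)\prec w_{a-b}(t-\theta).$$
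Integration over $s\in[0,1]$ gives (1).

For (2) we may assume $x,\tilde x\in W_N^A$ by continuity. We now join the particles by the segment $y(s):=\tilde x+s(x-\tilde x)$. With $b(s):=\frac d{ds}c(y(s))$ we have $x-\tilde x=V[b(s)](y(s))$. Fix $s$, and apply Proposition \ref{flow} with $R=4D$ and $a=-c(y(s))$, which is allowed by (\ref{box}). Then $\theta=576D^2/N$ and $F_a(y(s))=h(\theta)$. Hence $w_{b(s)}(\theta)\prec x-\tilde x$, and integration gives (2).
\end{proof}

Part (1) will give the upper bound in (\ref{intro}). Part (2), applied at time $t$, gives a lower bound in which $t$ is multiplied by a constant. To replace this factor by a shift, we need to know that the error of the linearization is quadratic, uniformly in $N$. We shall use the following scaling: if $a_k$ and $t$ are replaced by $\lambda^ka_k$ and $\lambda^2t$ with $\lambda>0$, then $X_a(t)$, $h(t)$ and $w_a(t)$ are multiplied by $\lambda$.

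\begin{lemma}\label{quadratic}
There are absolute constants $K,C_1$ with the following property. If $a\in\R^N$ satisfies $a_1=0$ and $\varepsilon:=\sum_{k\ge2}K^kN^{k-1}|a_k|\le1/2$, then $X_a(1/N)$ is defined, and
$$\|X_a(1/N)-h(1/N)-w_a(1/N)\|_\infty\le C_1\varepsilon^2.$$
\end{lemma}

\begin{proof}
Let $M:=40\cdot24^2$ and $K:=4\sqrt M$. By scaling, it suffices to prove such an estimate at the time $M/N$ under the assumption $0<\varepsilon:=\sum_k4^kN^{k-1}|a_k|\le1/2$.

We first show that $\hat x:=h+w_a$ almost solves (\ref{A}). Fix $t=s/N$ with $1\le s\le M$. Define polynomials by $Q_0=0$, $Q_1=1$ and
$$sQ_{k+1}(z)=zQ_k(z)-\Bigl(1-\frac{k-1}N\Bigr)Q_{k-1}(z).$$
By induction, $|Q_k(z)|\le4^{k-1}$ for $k\le N$ and complex $z$ with $|z|\le3\sqrt s$. By Lemma \ref{linear}(1), the components of $w_a(t)$ are $f(h_i)$ with $f:=\sum_kN^{k-1}a_kQ_k$. We have $|f|\le\varepsilon$ on the disc just mentioned. Hence $|f'|\le\varepsilon$ and $|f''|\le2\varepsilon$ on the interval $[-2\sqrt s,2\sqrt s]$, which contains all $h_i$. The quotients $g_{ij}:=(f(h_i)-f(h_j))/h_{ij}$ therefore satisfy
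$$|g_{ij}|\le\varepsilon,\qquad|g_{ij}-f'(h_i)|\le\varepsilon|h_{ij}|.$$
As $\hat x_{ij}=(1+g_{ij})h_{ij}$, we have $\hat x\in W_N^A$. Moreover, $\hat x_i'=\sum_{j\ne i}(1-g_{ij})/h_{ij}$. With $\phi(g):=g^2/(1+g)$, the defect in (\ref{A}) is thus
$$\rho_i:=\sum_{j:j\ne i}\frac1{\hat x_{ij}}-\hat x_i'=\phi(f'(h_i))\,Z_{ii}(h)+\sum_{j:j\ne i}\frac{\phi(g_{ij})-\phi(f'(h_i))}{h_{ij}}.$$
On $[-\varepsilon,\varepsilon]$ we have $|\phi|\le2\varepsilon^2$ and $|\phi'|\le6\varepsilon$, and $|Z_{ii}(h)|\le\sqrt{N/t}\le N$. Hence $|\rho_i|\le8N\varepsilon^2$.

Let $y$ be the solution of (\ref{A}) for $t\ge1/N$ with $y(1/N)=\hat x(1/N)$. Then $r:=y-\hat x$ satisfies
$$r_i'=-\sum_{j:j\ne i}\frac{r_i-r_j}{y_{ij}\hat x_{ij}}+\rho_i.$$
The linear part is given by a generator, and so
\begin{equation}\label{stab}
\|y(M/N)-\hat x(M/N)\|_\infty\le8M\varepsilon^2.
\end{equation}

It remains to compare $y$ with $X_a$. Consider the polynomials
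$$\varphi_k(\lambda):=c_k\bigl(h(1/N)+\lambda w_a(1/N)\bigr),$$
for which $\varphi_k'(0)=a_k$. For complex $\lambda$ with $|\lambda|\le1/\varepsilon$ the argument has maximum norm at most $3$, so that $|\varphi_k(\lambda)|\le\frac Nk(24/N)^k$ by Lemma \ref{cumbound}. By Cauchy's estimate, the remainders $\xi_k:=\varphi_k(1)-\varphi_k(0)-a_k$ satisfy
$$\xi_1=0,\qquad|\xi_k|\le\frac Nk(24/N)^k\frac{\varepsilon^2}{1-\varepsilon}\le\varepsilon^2N(24/N)^k\quad(k\ge2).$$
Thus $a,a+\xi\in\K(24)$, and a comparison of cumulants gives $y(M/N)=X_{a+\xi}(M/N)$. As $M-36\cdot24^2=48^2$, Corollary \ref{compare}(1) and Lemma \ref{liyau} yield
$$\|y(M/N)-X_a(M/N)\|_\infty\le\|w_\xi(48^2/N)\|_\infty\le24\varepsilon^2\sum_{k\ge1}k2^{1-k}=96\varepsilon^2.$$
Together with (\ref{stab}) this proves the lemma.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
There is an absolute constant $C\ge576$ such that the following holds for all $N\ge2$ and $D>0$. Let $x,\tilde x$ be solutions of (\ref{A}) with
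$$x_N(0)-x_1(0)\le D,\qquad\tilde x_N(0)-\tilde x_1(0)\le D,$$
and let $\delta:=c(x(0))-c(\tilde x(0))$. Then
\begin{align}
x(t)-\tilde x(t)&\prec w_\delta(t-576D^2/N)&&\text{for }t>576D^2/N,\label{upper}\\
w_\delta(t+CD^2/N)&\prec x(t)-\tilde x(t)&&\text{for }t\ge0.\label{lower}
\end{align}
In particular, in the respective ranges of $t$,
$$\sum_{k=1}^N\frac{N^{\underline k}\,\delta_k^2}{(t+CD^2/N)^{k-1}}\le\|x(t)-\tilde x(t)\|^2\le\sum_{k=1}^N\frac{N^{\underline k}\,\delta_k^2}{(t-576D^2/N)^{k-1}}.$$
\end{theorem}

\begin{proof}
By (\ref{heat}) and (\ref{box}), the relation (\ref{upper}) is Corollary \ref{compare}(1) with $R=4D$, $a=c(x(0))$ and $b=c(\tilde x(0))$. The last assertion follows from (\ref{upper}), (\ref{lower}) and Lemma \ref{linear}(2).

We prove (\ref{lower}) for a fixed $t$. A translation of $\tilde x$ adds the same multiple of $\one$ to both sides, so we may assume $\delta_1=0$. By scaling we may also assume
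$$t+576D^2/N=1/N.$$
Let $D_0>0$ be a small absolute constant, to be determined in the second case below.

Assume first that $D>D_0$. By Lemma \ref{liyau}, $x(t)$ and $\tilde x(t)$ have diameter at most $D+4\sqrt{Nt}\le5$, and their cumulants still differ by $\delta$. Corollary \ref{compare}(2) gives $w_\delta(14400/N)\prec x(t)-\tilde x(t)$. By Lemma \ref{linear}(3), this implies (\ref{lower}) for every $C\ge14400/D_0^2$.

Now let $D\le D_0$. The map $F_{-c(\tilde x(0))}$ with $R=4D$ sends $x(t)$ to $X_\delta(1/N)$ and $\tilde x(t)$ to $h(1/N)$. Hence, by Proposition \ref{flow},
\begin{equation}\label{ve}
v+e\prec x(t)-\tilde x(t),\quad\text{where }v:=w_\delta(1/N),\ e:=X_\delta(1/N)-h(1/N)-v.
\end{equation}
Both $v$ and $e$ have sum $0$. We show that $e$ is small compared with $\beta:=\|v\|_1/N$. We have $\delta_k=\langle\nabla c_k(h(1/N)),v\rangle$ and $\|h(1/N)\|_\infty\le2$. Thus, by Lemma \ref{cumbound} and (\ref{box}),
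$$N^{k-1}|\delta_k|\le\min\{16^k\beta,\,(4D)^k\}\le\sqrt\beta\,(8\sqrt D)^k\qquad(k\ge2).$$
If $D_0$ is small, the number $\varepsilon$ of Lemma \ref{quadratic} for $a=\delta$ therefore satisfies both $\varepsilon\le1/2$ and $\varepsilon\le128K^2D\sqrt\beta$. That lemma gives
$$\|e\|_\infty\le\lambda\beta/2\qquad\text{with }\lambda:=C_2D^2,$$
where $C_2$ is absolute. We decrease $D_0$ so that $\lambda\le1/2$.

The sequence $\Sigma_k(v)$ is concave in $k$, vanishes for $k=0$ and $k=N$, and has the maximum $N\beta/2$. Hence $\Sigma_k(v)\ge\min(k,N-k)\beta/2$. As $e$ has sum $0$, any $k$ of its entries have a sum of at least $-\min(k,N-k)\|e\|_\infty$. It follows that $\Sigma_k(v+e)\ge(1-\lambda)\Sigma_k(v)$ for all $k$. By Lemma \ref{linear}(3) and (\ref{ve}),
$$w_\delta\bigl((1-\lambda)^{-16}/N\bigr)\prec(1-\lambda)v\prec v+e\prec x(t)-\tilde x(t).$$
Finally,
$$(1-\lambda)^{-16}/N\le(1+2^{17}\lambda)/N=t+(576+2^{17}C_2)D^2/N.$$
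Another application of Lemma \ref{linear}(3) gives (\ref{lower}).
\end{proof}

For solutions with common initial moments we obtain the following estimates.

\begin{corollary}\label{rates}
In the setting of Theorem \ref{main}, let $r:=x-\tilde x$ and $1\le m\le N-1$. Assume that $p_k(x(0))=p_k(\tilde x(0))$ for $k=1,\ldots,m$. Then
\begin{align}
\|r(t)\|&\le\Bigl(\frac{34D}{\sqrt{Nt}}\Bigr)^m\|r(0)\|&&(t>0),\label{l2}\\
\|r(t)\|_\infty&\le12\Bigl(\frac{12D}{\sqrt{Nt}}\Bigr)^m\frac{\|r(0)\|_1}N&&(t\ge1152D^2/N),\label{linf}
\end{align}
and
\begin{equation}\label{limit}
\lim_{t\to\infty}t^{m/2}\|r(t)\|=\frac{|p_{m+1}(x(0))-p_{m+1}(\tilde x(0))|}{(m+1)\sqrt{N^{\underline{m+1}}}}.
\end{equation}
\end{corollary}

\begin{proof}
By (\ref{newton}) we have $\delta_1=\ldots=\delta_m=0$, and (\ref{limit}) follows from (\ref{newton}) and the theorem. Let $\theta:=576D^2/N$. For $t\le2\theta$, (\ref{l2}) holds because $\|r\|$ is nonincreasing \cite[Lemma 2.5]{V} and $34^2\ge1152$. For $t\ge2\theta$, we use (\ref{upper}), Lemma \ref{linear}(2) and Corollary \ref{compare}(2):
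$$\|r(t)\|\le\|w_\delta(t/2)\|\le(2\theta/t)^{m/2}\|w_\delta(\theta)\|\le(2\theta/t)^{m/2}\|r(0)\|.$$
For (\ref{linf}), note that Lemma \ref{cumbound} and translation invariance give $|\delta_k|\le\frac8N(4D/N)^{k-1}\|r(0)\|_1$. By Lemma \ref{liyau} and $k\le2^{k-1}$,
$$\|r(t)\|_\infty\le\|w_\delta(t/2)\|_\infty\le\frac{8\|r(0)\|_1}N\sum_{k>m}\Bigl(\frac{8\sqrt2D}{\sqrt{Nt}}\Bigr)^{k-1}.$$
The ratio of this geometric series is at most $1/3$, which gives (\ref{linf}).
\end{proof}

\begin{remark}\label{rem}
\begin{enumerate}
\item[\rm(1)] Let $N\ge3$. The assumptions of \cite[Theorem 2.11]{V} are those of Corollary \ref{rates} with $m=2$, and one may take $D=\sqrt2\|x(0)\|$. Thus
$$\|x(t)-\tilde x(t)\|\le\frac{2312\,\|x(0)\|^2}{Nt}\,\|x(0)-\tilde x(0)\|.$$
If $x(0)\ne0$ has sum $0$, this applies to $\tilde x(t)=h(t+t_0)$ with $t_0=\|x(0)\|^2/(N(N-1))$.

\item[\rm(2)] By (\ref{limit}), the order $1/t$ is exact when the third power sums differ, so the faster rate stated in \cite{V} fails. For example, let $x(0)=(-1,-1,2)$ and $\tilde x(t)=h(t+1)$. The associated polynomials are $z^3-3(1+t)z-2$ and $z^3-3(1+t)z$, and $x_2(t)-\tilde x_2(t)\sim-2/(3t)$. The error lies in \cite[Lemma 2.6]{V}. The time change there has to solve $dt/d\tau=\|x(t)\|^2$, so it is exponential and not quadratic. With this correction, the argument of \cite{V} gives only $\|r(t)\|\le\|r(0)\|$.

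\item[\rm(3)] The shift in (\ref{lower}) has the optimal order. Take $x(t)=h(t+t_0)$, $\tilde x=h$ and $D=4\sqrt{Nt_0}$. Then $w_\delta(t)=t_0\mathbf z/\sqrt{2t}$ and $x(0)-\tilde x(0)=w_\delta(t_0/4)$. Hence the shift must be at least $t_0/4=D^2/(64N)$.
\end{enumerate}
\end{remark}

\section{The Laguerre case}

Let $N\ge1$ and $\nu>0$. Put $n:=2N$, $\mu:=\nu-1/2$ and $\eta:=\min(1,2\nu)$. By $C_\nu$ we denote positive constants which depend only on $\nu$ and may change from line to line.

We index $\R^n$ by $-N,\ldots,-1,1,\ldots,N$ and put $(Sv)_i:=v_{-i}$. A vector is called even if $Sv=v$, and odd if $Sv=-v$. By setting $x_{-i}:=-x_i$, we identify $C_N^B$ with the set of odd vectors in $C_n^A$. Then (\ref{B}) becomes
$$x_i'=\sum_{j:j\ne i}\frac{m_{ij}}{x_{ij}},\qquad m_{i,-i}:=2\nu,\quad m_{ij}:=1\quad(j\ne\pm i).$$
Let $h$ now be the solution with start in $0$. Thus $h(t)=\sqrt{2t}\,\mathbf y$, where $y_1^2,\ldots,y_N^2$ are the zeros of the Laguerre polynomial $L_N^{(\nu-1)}$ \cite[Lemma 3.3]{V}.

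The role of $\partial$ is taken by the Dunkl operator
$$\T f(z):=f'(z)+\mu\frac{f(z)-f(-z)}z.$$
For $0\le k<n$ we have $\T z^{n-k}=\gamma_kz^{n-k-1}$, where $\gamma_k:=n-k$ for even $k$ and $\gamma_k:=n-k+2\mu$ for odd $k$. Note that $\eta(n-k)\le\gamma_k\le C_\nu n$ and $\sum_{j\ne i}m_{ij}=\gamma_1$. Let $P_x$ be the monic polynomial with the $n$ zeros $x_i$. As $\T^2=\partial^2+\frac{2\mu}z\partial$ on even functions, \cite[Theorem 3.10]{V} states that the solutions of (\ref{B}) satisfy $P_{x(t)}=e^{-t\T^2/2}P_{x(0)}$.

For all $x\in\mathbb C^n$, odd or not, we define $c(x)$ by
$$P_x=\exp\Bigl(-\sum_{k=1}^nc_k(x)\T^k\Bigr)z^n.$$
Then $c_k$ is homogeneous of degree $k$, and (\ref{newton}) holds with $\gamma_0\cdots\gamma_{k-1}$ in place of $N^{\underline k}$. A point $x\in C_n^A$ is odd if and only if $c_k(x)=0$ for all odd $k$. The commuting coordinate fields on $W_n^A$ are now
$$V_{k,i}(x)=(\T^kP_x)(x_i)/P_x'(x_i),$$
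and we define $V[a]$ and $w_a$ as before. Finally, let $Z_{ij}:=m_{ij}/x_{ij}$ for $i\ne j$, and $Z_{ii}:=\sum_{j\ne i}m_{ij}/x_{ij}$.

Two results of Section 2 need new proofs, namely Lemmas \ref{matrix} and \ref{cumbound}.

\begin{lemma}\label{matrixB}
The following statements hold at the odd points of $W_n^A$.
\begin{enumerate}
\item[\rm(1)] $V_k=Z^{k-1}\one$ for $k\ge1$, and $V_{k,i}=k(Z^{k-1})_{ii}$ for even $k$.
\item[\rm(2)] For even $k\ge2$, the $n\times n$ matrix $dV_k$ has vanishing row and column sums. Its off-diagonal entries are $(B_{ii}-B_{ij})/x_{ij}^2$ with $B:=kZ^{k-2}((k-1)I-2\mu S)$. For $k=2$ they are $2m_{ij}/x_{ij}^2$.
\item[\rm(3)] The vector $u:=V_2^2-V_3$ satisfies $u_i=\sum_{j\ne i}m_{ij}(V_{2,i}-V_{2,j})/x_{ij}$ and $\|Z\|^2\le C_\nu\max_iu_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z^A$ be the matrix of Section 2 for the $n$ points $x_i$, and let $E:=\operatorname{diag}(1/x_i)(I+S)$. In the basis $(P_j)$, the reflection $\varsigma f(z):=f(-z)$ has the matrix $-S$, and $\T$ has the matrix $Z^A+\mu E=Z$. As $\T P=P'$, we get $V_k=Z^{k-1}\one$.

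From $[\T,z]=1+2\mu\varsigma$ and $\T\varsigma=-\varsigma\T$ we obtain $[\T^2,z]=2\T$. Hence, for even $k$,
$$[\T^k,z]=k\T^{k-1},\qquad[[\T^k,z],z]=k\T^{k-2}(k-1+2\mu\varsigma).$$
For each polynomial $Q$, the values of $\T^k((z-x_i)Q)$ and $\T^k((z-x_i)^2Q)$ at $x_i$ are those of $[\T^k,z]Q$ and $[[\T^k,z],z]Q$. With $Q=P_i$ the first identity completes (1). With (\ref{diff}) the second one gives the entries in (2). The column sums vanish as before. For even $k$, the field $V_k$ is tangent to the space of odd vectors, on which $V_1=\one$. Hence $dV_k\,\one=dV_k\,V_1=dV_1\,V_k=0$. This proves (2).

As before, $Z+Z^T=\operatorname{diag}(V_2)$, so that $u=Z^TZ\one$ has the stated form and (\ref{form}) holds. Let $\mathbf e_j$ be the unit vectors. For $l\ne\pm j$ we have $\langle E\mathbf e_j,E\mathbf e_l\rangle=0$, and $\langle Z^A\mathbf e_l,E\mathbf e_j\rangle=2/(x_j^2-x_l^2)$ is antisymmetric in $j,l$. Therefore $(Z^TZ)_{jl}=2/x_{jl}^2$ for these indices. With $U:=\max_iu_i$, (\ref{form}) gives
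\begin{equation}\label{even}
\|Zv\|^2\le U\|v\|^2\qquad\text{for even }v.
\end{equation}
As $SZS=-Z$, the matrix $Z$ interchanges even and odd vectors. Inserting $v=\mathbf e_j+\mathbf e_{-j}$ with $j>0$ into (\ref{even}), we get
\begin{equation}\label{column}
\Bigl(Z_{jj}+\frac\nu{x_j}\Bigr)^2+\sum_{i>0,\,i\ne j}\Bigl(\frac{2x_i}{x_i^2-x_j^2}\Bigr)^2\le U.
\end{equation}
For $j=1$ this and $x_i^2/(x_i^2-x_1^2)\ge1$ imply
$$\frac{2\nu}{x_1}=Z_{11}+\frac\nu{x_1}+\sum_{i\ge2}\frac{2x_1}{x_i^2-x_1^2}\le\sqrt U+\frac{x_1U}2.$$
Thus $x_1\sqrt U\ge\min(1,\nu)$, and (\ref{column}) yields $|Z_{jj}|\le C_\nu\sqrt U$ for all $j$. The norm of $Z$ on the odd vectors equals that of $Z^T=2\operatorname{diag}(Z_{jj})-Z$ on the even vectors. By (\ref{even}) it is at most $C_\nu\sqrt U$, which proves (3).
\end{proof}

\begin{lemma}\label{cumB}
If $x\in\mathbb C^n$ is odd and $\|x\|_\infty\le R$, then
$$|\partial c_k/\partial x_i|\le(C_\nu/n)^kR^{k-1},\qquad|c_k(x)|\le\frac nk(C_\nu R/n)^k.$$
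\end{lemma}

\begin{proof}
First let $x\in W_n^A$ be odd. The vectors $q_k:=\nabla c_{k+1}(x)$, $0\le k<n$, form the dual basis of the $Z^k\one$, and $Z^n=0$. Hence $q_0=\one/n$, and for $k\ge1$ we have $Z^Tq_k=q_{k-1}$ and $\langle q_k,\one\rangle=0$. Expand $q_k=\sum_{l<n}q_{k,l}x^l$ in the componentwise powers of $x$. From $(Z^Tv)_i=\sum_{j\ne i}m_{ij}(v_i-v_j)/x_{ij}$ we get
$$Z^Tx^l=\gamma_lx^{l-1}+\sum_{s=1}^{l-1}p_sx^{l-1-s}\qquad(l\ge1).$$
By induction $q_{k,l}=0$ for $l>k$, and with $q_{k-1,-1}:=0$,
\begin{equation}\label{rec}
\gamma_lq_{k,l}=q_{k-1,l-1}-\sum_{s=1}^{k-l}p_sq_{k,l+s}\qquad(k\ge1,\ 0\le l\le k).
\end{equation}
This recursion determines the $q_{k,l}$ as polynomials in $x$. The expansion of $\nabla c_{k+1}$ therefore remains valid for all complex odd $x$.

Now let $R=1$, so that $|p_s|\le n$. Fix $d<n$, and put
$$\omega_j:=\prod_{i=1}^j\frac n{\eta(n-d+i)}\qquad(0\le j\le d),$$
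where all factors are at least $1$. We claim that
$$|q_{k,k-j}|\le(2/\eta)^k\,3^j\omega_j/n^{\underline{k+1}}\qquad(0\le j\le k\le d).$$
This is clear for $k=0$. We use induction on $k$ and, for fixed $k$, on $j$, and divide (\ref{rec}) with $l=k-j$ by $\gamma_l$. As $\gamma_l\ge\eta(n-k)$, the first term contributes at most half of the claimed bound. As $\gamma_l\ge\eta(n-d+j)$, we have $n\omega_{j-s}/\gamma_l\le\omega_j$ for $s\ge1$. Since $\sum_{s\ge1}3^{-s}=1/2$, the sum contributes at most the other half. This proves the claim.

Using $n^{\underline k}\ge(n/e)^k$ and $\omega_d=(n/\eta)^d/n^{\underline d}$, we conclude that
$$\|\nabla c_{d+1}\|_\infty\le\tfrac32(6e/\eta^2)^d(e/n)^{d+1}.$$
Homogeneity and Euler's identity complete the proof.
\end{proof}

\begin{theorem}\label{mainB}
For each $\nu>0$ there is a constant $C_\nu$ such that the following holds for all $N\ge1$ and $D>0$. Let $x,\tilde x$ be solutions of (\ref{B}) with $x_N(0),\tilde x_N(0)\le D$, regarded as odd vectors in $\R^{2N}$. Let $\delta:=c(x(0))-c(\tilde x(0))$ and $\theta:=C_\nu D^2/N$. Then
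$$w_\delta(t+\theta)\prec x(t)-\tilde x(t)\quad(t\ge0),\qquad x(t)-\tilde x(t)\prec w_\delta(t-\theta)\quad(t>\theta),$$
where
\begin{equation}\label{normB}
\|w_\delta(t)\|^2=\sum_{l=1}^N4^lN^{\underline l}\,(N+\nu-1)^{\underline l}\,\delta_{2l}^2\,t^{1-2l}.
\end{equation}
If $0\le m\le N-1$ and $p_{2l}(x(0))=p_{2l}(\tilde x(0))$ for $1\le l\le m$, then
$$\|x(t)-\tilde x(t)\|\le(2\theta/t)^{m+1/2}\|x(0)-\tilde x(0)\|\qquad(t>0).$$
In this case $t^{m+1/2}\|x(t)-\tilde x(t)\|$ converges for $t\to\infty$, and the limit is positive if and only if $p_{2m+2}(x(0))\ne p_{2m+2}(\tilde x(0))$.
\end{theorem}

\begin{proof}
We go through Section 2 with $n$ and $\T$ in place of $N$ and $\partial$, using Lemmas \ref{matrixB} and \ref{cumB}. We admit only vectors $a$ with $a_k=0$ for odd $k$. Then all flows, segments and points $h+\lambda w_a$ which occur consist of odd vectors, so that both lemmas apply. No translations are needed, and (\ref{box}) holds with $\K(C_\nu D)$.

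In Lemma \ref{liyau}, the matrix $L$ has the weights $m_{ij}/x_{ij}^2$. The field $V_3$ is not tangent to the odd vectors, but it commutes with $V_2$ on $W_n^A$, so that $V_3(x(t))$ still solves $v'=-Lv$. The Cauchy-Schwarz inequality with the weights $m_{ij}$ gives $\max_iu_i\le\gamma_1/t$. Hence $\|Z\|\le C_\nu\sqrt{n/t}$ and $\|x(t)-x(0)\|_\infty\le C_\nu\sqrt{nt}$, and for even $k$ we have $\|V_k\|_\infty\le k(C_\nu n/t)^{(k-1)/2}$.

In Lemma \ref{linear}, the polynomial $Q:=\T^{k-1}P_{h(t)}$ has the parity of $k-1$ and satisfies $z\T Q-t\T^2Q=\gamma_{k-1}Q$. Thus $tV_{k+1}=hV_k-\gamma_{k-1}V_{k-1}$ for all $k\le n$. It follows as before that the $V_k(h(t))$ are orthogonal with squared norms $\gamma_0\cdots\gamma_{k-1}t^{1-k}$, which gives (\ref{normB}). As $m_{ij}/h_{ij}(1)^2\ge1/(C_\nu n)$, part (3) holds with an exponent $1/C_\nu$ in place of $1/16$.

In Proposition \ref{flow}, we choose $T=C_\nu R^2/n$ so large that $\max_iu_i\le2\gamma_1/T$ implies $\|Z\|\le n/(2R)$. We have $m_{ij}\ge\eta$, and in Lemma \ref{matrixB}(2), $\|B\|\le(1+2|\mu|)k(k-1)\|Z\|^{k-2}$. Hence $dY$ is a generator at such points if $\sigma:=32(1+2|\mu|)R^2/(\eta n)$. Jensen's inequality then propagates the bound $\max_iu_i\le\gamma_1/T$. So Proposition \ref{flow} and Corollary \ref{compare} hold with constants $C_\nu$ in place of $36$ and $576$.

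In Lemma \ref{quadratic}, we have $\|h(s/n)\|_\infty\le b\sqrt s$ with some $b=b(\nu)$. By the recurrence above, $|Q_k|\le C_\nu^{k-1}$ on the disc of radius $(b+1)\sqrt s$, and this constant replaces $4$ in the definition of $\varepsilon$. The sums in the defect $\rho_i$ acquire the weights $m_{ij}$, whose total is $\gamma_1$. Thus $|\rho_i|\le C_\nu n\varepsilon^2$. Lemma \ref{cumB} gives $|\xi_k|\le\varepsilon^2n(R_\nu/n)^k$ and $a,a+\xi\in\K(R_\nu)$ with a constant $R_\nu$ which does not depend on $M$. We then choose $M=M(\nu)$ so large that the series in the last step of that proof is dominated by $C_\nu\varepsilon^2\sum_kk2^{1-k}$. So the lemma holds with $K$ and $C_1$ depending on $\nu$.

The proof of Theorem \ref{main} uses only these statements, and it gives the two majorizations. Under the moment assumption we have $\delta_k=0$ for $k\le2m+1$. The remaining claims follow from (\ref{normB}) as in Corollary \ref{rates}, where for $t\le2\theta$ we use that $\|x-\tilde x\|$ is nonincreasing \cite[Lemma 3.5]{V}.
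\end{proof}

The setting of \cite[Theorem 3.9]{V} is the case $m=1$. For $N\ge2$ and different fourth power sums, the exact order there is therefore $t^{-3/2}$.

\section{The Jacobi case}

The equilibrium of (\ref{J}) consists of the zeros of the Jacobi polynomial $P_N^{(q-N,p-N)}$. By \cite[Proposition 4.3]{V}, the flow contracts the euclidean distance of the angles $\arccos x_i$ at the rate
$$\frac{p+q+2\min(p,q)+2-2N}4\le\frac{p+q}2.$$
It is noted there that this rate is not optimal, and that the method does not work in the original coordinates. In these coordinates the optimal rate can be obtained with the norm $\|.\|_1$. The reason is the relation between order preserving and $L^1$-contracting maps found by Crandall and Tartar \cite{CT}.

\begin{proposition}
Let $N\ge1$ and $p,q>N-1$. For all solutions $x,\tilde x$ of (\ref{J}) and $t\ge0$,
$$\Bigl|\sum_{i=1}^N(x_i(0)-\tilde x_i(0))\Bigr|\le e^{(p+q)t}\|x(t)-\tilde x(t)\|_1\le\|x(0)-\tilde x(0)\|_1.$$
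In particular, equality holds throughout if $x(0)\ge\tilde x(0)$.
\end{proposition}

\begin{proof}
Let $b$ be the right hand side of (\ref{J}). In the interior of $A_N$,
$$\frac{\partial b_i}{\partial x_j}=\frac{2(1-x_i^2)}{x_{ij}^2}\ge0\quad(i\ne j),\qquad\sum_ib_i(x)=N(p-q)-(p+q)\sum_ix_i.$$
For $t>0$, the function $r(t):=e^{(p+q)t}(x(t)-\tilde x(t))$ satisfies $r'=A(t)r$ with
$$A(t):=(p+q)I+\int_0^1db\bigl(\tilde x(t)+s(x(t)-\tilde x(t))\bigr)\,ds.$$
This matrix has nonnegative off-diagonal entries and vanishing column sums. The evolution is therefore given by nonnegative matrices with column sums $1$. Hence $\sum_ir_i$ is constant and $\|r\|_1$ is nonincreasing for $t>0$, and by continuity also for $t\ge0$.
\end{proof}

\end{document}
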